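# A short proof of the Polonik–Yao bound for set-indexed conditional empirical processes, and its exact range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Nadaraya–Watson conditional empirical process, indexed by a class of sets with bracketing entropy of order $\epsilon^{-\gamma}$ (logarithmic if $\gamma=0$). The observations are stationary and exponentially strong mixing, with bounded bivariate densities and a law that is smooth in the $d$-dimensional covariate. Theorem 2.3 of Polonik and Yao (2002) gives a rate for the supremum of this process over sets of probability at most $\sigma^2$. We give a short, self-contained proof, which uses no coupling and no exponential inequality for dependent variables. As stated, the theorem is false for certain sequences $\sigma\to0$ when $\gamma=0$, and when $d=1$ and $0<\gamma\le1/5$. We prove it for every choice of bandwidth and $\sigma$ for which it is true, and give a counterexample for every other choice.

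**Keywords:** bracketing, chaining, conditional empirical process, Nadaraya–Watson estimator, stop-loss transform, strong mixing.

## 1 Introduction

Bounds for an empirical process over sets of small probability underlie many results on tightness, quantile processes and level sets. For independent data such bounds are classical (Stute 1982, Alexander 1984). Andrews and Pollard (1994) and Doukhan, Massart and Rio (1995) treated mixing data. Conditional processes raise a further difficulty: only the few observations near a given covariate value count, and these may arrive in clusters.

Let $\{(X_t,Y_t)\}$ be strictly stationary, with $X_t\in\mathbf R^d$ and $Y_t\in\mathbf R^{d'}$. Write $F(\cdot|x)$ for the law of $Y_t$ given $X_t=x$. For a kernel $K$ and a bandwidth $h=h_n$, put

$$\widehat F_n(C|x)=\frac{\sum_{t=1}^nI\{Y_t\in C\}K((X_t-x)/h)}{\sum_{t=1}^nK((X_t-x)/h)},\qquad \nu_n(C|x)=\sqrt{nh^d}\,\{\widehat F_n(C|x)-F(C|x)\}.$$

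The key result of Polonik and Yao (2002), hereafter PY, is their Theorem 2.3. (Statements and numbering refer to their manuscript version.) It bounds $\nu_n(C|x)$ uniformly over the sets $C$ of a given class that satisfy $F(C|x)\le\sigma^2$. Their proof combines Davydov's covariance inequality, a coupling-based exponential inequality of Bosq (1996), and an adaptation of the chaining argument of Alexander (1984), whose details they omit.

Later work offers another route, through the Bernstein inequality of Merlevède, Peligrad and Rio (2009). Alvarez and Pinto (2023) used it for local empirical processes under uniform entropy. Dedecker, Kroll, Merlevède and Wendler (2026) used it to prove an unconditional bracketing central limit theorem, improving on Ben Hariz (2005). This route rests on a substantial theorem. It also produces a term $(\log n)^2/\sqrt{nh^d}$, which can exceed the rate of PY, since they allow $nh^d$ to be barely larger than $\log n$.

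The proof given here quotes none of these results. A maximum of sums is controlled by the quantities $E(T-u)_+$. By an elementary identity, such a quantity changes by at most $n$ times a mixing coefficient when the blocks of the sum $T$ are made independent. We then need only a Chernoff bound for independent variables and a plain chain of brackets.

The ingredients have earlier sources. The identity is a form of Hoeffding's covariance identity, familiar in risk theory (Dhaene and Goovaerts 1996; see also Denuit, Lefèvre and Utev 2002). Up to a constant, the resulting comparison also follows from the $L_1$ coupling in Rio (2017, Chapter 5). The bound for a maximum is that of Lai and Robbins (1976). The blocking is Bernstein's, the replacement scheme is Lindeberg's, and the entropy doubles along the chain as in Talagrand (2005).

The theorem of PY cannot be proved exactly as stated, because it fails in a few ranges of small $\sigma$. We therefore prove a bound valid for all $\sigma$, and deduce their rate under a condition that is necessary as well as sufficient. This condition is void if $\sigma$ is fixed, if $\gamma>1/5$, or if $\gamma>0$ and $d\ge2$.

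The general bound is stated in §2, and the theorem of PY is treated in §3. Some comments follow in §4. All proofs are in §5.

## 2 The set-indexed conditional empirical process

Let $f$ be the density of $X_t$, fix $x$ with $f(x)>0$, and let $\mathcal C$ be a class of measurable sets. We use the following conditions.

**(C1)** $K$ is a bounded symmetric probability density, and $\int\|v\|^2K(v)\,dv<\infty$.

**(C2)** The functions $f$ and $F(C|\cdot)$, $C\in\mathcal C$, and their second order partial derivatives, are bounded by a common constant.

**(C3)** The densities of $(X_0,X_q)$, $q\ge1$, exist and are bounded by a common constant.

**(C4)** The strong mixing coefficients of $\{(X_t,Y_t)\}$ satisfy $\alpha(k)\le b\rho^k$ for some $b>0$ and $0<\rho<1$.

Conditions (C1)–(C3) are contained in (A2)–(A5) and (B1) of PY.

Let $N_I(\epsilon)$ be the least size of a subfamily of $\mathcal C$ that contains, for each $C\in\mathcal C$, sets $C'\subset C\subset C''$ with $F(C''\setminus C'|x)<\epsilon$. For $0<u\le1$ define

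$$H(u)=\begin{cases}\log(e/u),&\gamma=0,\\ u^{-\gamma},&\gamma>0,\end{cases}\qquad\psi(u)=\sqrt{uH(u)}.$$

The entropy condition of PY is

**$(R_\gamma)$** $\log N_I(\epsilon)\le cH(\epsilon)$ for $0<\epsilon\le1$.

Throughout, $\sigma=\sigma_n\in(0,1]$, $\mathcal C_\sigma=\{C\in\mathcal C:F(C|x)\le\sigma^2\}$ and $N=nh^d$. Statements about suprema are understood in outer probability.

**Theorem 2.1** *Assume (C1)–(C4) and $(R_\gamma)$. Suppose that $N\to\infty$ and that $h=O(n^{-a})$ for some $a>0$. Put*

$$\varepsilon=\begin{cases}h^2+N^{-1}\log N,&\gamma=0,\\ h^2+N^{-1/(1+2\gamma)},&\gamma>0.\end{cases}$$

*Then*

$$\sup_{C\in\mathcal C_\sigma}|\nu_n(C|x)|=\begin{cases}O_P\big(\psi(\sigma^2)+\sqrt N\,\varepsilon+\psi(h^d)\sqrt{\log n}\big),&0\le\gamma<1,\\ O_P\big(\sqrt N\,\varepsilon\big),&\gamma\ge1.\end{cases}$$

**Remark 2.2** (a) The term $\psi(\sigma^2)$ is the usual Gaussian term, and $\sqrt N\varepsilon$ accounts for the bias and for the end of the chain. The last term accounts for clusters. Conditions (C3) and (C4) allow a fraction of about $h^d$ of the observations near $x$ to occur in clusters of size about $\log n$.

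(b) If $\sigma\to0$ and $nh^{d+4}\to0$, the bound tends to zero for every $\gamma<1/2$. The rate of PY does so only for $\gamma<1/3$.

## 3 The rate of Polonik and Yao

Define

$$\Lambda=\begin{cases}\sqrt{\sigma^2\log(1/\sigma^2)},&\gamma=0,\\ \max\big(\sigma^{1-\gamma},\,N^{(3\gamma-1)/(2(3\gamma+1))}\big),&\gamma>0.\end{cases}$$

We read $\log(1/\sigma^2)$ as $\max\{1,\log(1/\sigma^2)\}$, as is necessary for the use that PY make of the case $\sigma=1$. Their conditions on $h$ and $\sigma$ are

$$h\to0,\quad N\to\infty,\quad Nh^4\le\Lambda^2,\quad\frac{N\{\sigma^2\log(1/\sigma^2)\}^{1+\gamma}}{\log n}\to\infty,\quad\sigma^2\ge h^2,\tag{3.1}$$

where the last inequality is strengthened to $\sigma^2\ge h^d\log(1/h^d)$ if $\gamma>0$ and $d\le2$. Their conclusion is

$$\sup_{C\in\mathcal C_\sigma}|\nu_n(C|x)|=O_P(\Lambda).\tag{3.2}$$

Its validity is decided by the following condition, which is void in all cases not listed:

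$$\begin{cases}N^{-1}\log N+h^d\log n=O(\sigma^2)&\text{if }\gamma=0,\\ h^{1-\gamma}\log n=O(\Lambda^2)&\text{if }d=1\text{ and }0<\gamma\le1/5.\end{cases}\tag{E}$$

**Theorem 3.1** *Let $d\ge1$ and $\gamma\ge0$, and let the sequences $h$ and $\sigma$ satisfy (3.1).*

*(i) If (E) holds, then (C1)–(C4) and $(R_\gamma)$ imply (3.2).*

*(ii) If (E) fails, then (3.2) fails for some kernel, process and class that satisfy (C1)–(C4), $(R_\gamma)$ and all other assumptions of Theorem 2.3 of PY.*

**Remark 3.2** (a) The second line of (E) holds if $\sigma^2\ge h(\log n)^{1/(1-\gamma)}$. This exceeds the lower bound of PY only by a power of $\log n$. In the first line, $h^d\log n=O(\sigma^2)$ follows from (3.1) if $d\ge3$.

(b) Each of the following choices satisfies (3.1) and violates (E):

- $\gamma=0$, $h=n^{-1/(d+1)}$ and $\sigma^2=h\sqrt{\log n}$;
- $\gamma=0$, $d\le2$, $\sigma^2=h^2$ and $nh^{d+2}=\log(1/h^2)$;
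- $0<\gamma\le1/5$, $d=1$, $\sigma^2=h\log(1/h)$ and $nh^5=\sigma^{2(1-\gamma)}$.

For the first choice, (3.2) fails even with independent data and the class of intervals. This is the known Poisson behaviour of very small increments (Mason, Shorack and Wellner 1983).

## 4 Discussion

The proof of the upper bounds consists of Lemmas 5.1 and 5.2 and one chaining argument. The counterexamples, which occupy the last part of §5, play no role in it. Nor do we use the fourth condition in (3.1), the decay of $K$ at infinity, or the conditional density assumed by PY.

We do not claim that the value $1/2$ in Remark 2.2(b) is optimal. Dedecker et al. (2026) reach every $\gamma<1$ for unconditional processes, and their finite-class inequality is sharper than Lemma 5.2 for very large classes. Lemma 5.2 has the advantages of being elementary and of remaining effective when $nh^d$ is small.

Theorem 3.1(ii) concerns the general statement only. It does not decide the Bahadur–Kiefer approximations that PY derive for particular classes.

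## 5 Appendix: Proofs

The letter $c$ denotes positive constants that depend only on the model and on the bound for $h$. We take $n$ large, and write $p=h^d$, $L=\log n$ and

$$w_t=\frac{K((X_t-x)/h)}{\|K\|_\infty}\in[0,1],\qquad Z_t(A)=w_tI\{Y_t\in A\},$$

$$\mu(A)=p^{-1}EZ_1(A),\qquad S(A)=\sum_{t=1}^nZ_t(A)-N\mu(A).$$

By (C1)–(C3),

$$Ew_t\le cp,\qquad Ew_tw_{t'}\le cp^2\quad(t\ne t').\tag{5.1}$$

Suppose that $\mu(A)\le\delta$. Then $|\mathrm{Cov}(Z_0(A),Z_k(A))|\le cp\min(\delta,p)$ for $k\ge1$, by (5.1). This covariance is also at most $\alpha(k)$ in modulus, as one sees by writing $Z=\int_0^1I\{Z>y\}\,dy$. Use the first bound for $k\le cL$, and the second for larger $k$, where it sums to at most $1/n$. For every block $I$ of consecutive indices this gives

$$\mathrm{Var}\sum_{t\in I}Z_t(A)\le c|I|\,(pv+1/n),\qquad v=\delta+L\min(\delta,p).\tag{5.2}$$

**Lemma 5.1** *Let $V_1,\dots,V_m$ be random variables with $0\le V_j\le b_j$. Suppose that $|P(G\cap G')-P(G)P(G')|\le\alpha$ for all $j$, $G\in\sigma(V_1,\dots,V_{j-1})$ and $G'\in\sigma(V_j)$. Let $V_1^*,\dots,V_m^*$ be independent, with $V_j^*$ distributed as $V_j$. Put $T=\sum(V_j-EV_j)$ and $T^*=\sum(V_j^*-EV_j)$. Then for $u\ge0$,*

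$$E(|T|-u)_+\le E(|T^*|-u)_++2\alpha\sum_jb_j.$$

**Proof of Lemma 5.1:** For real $\xi$ and $0\le V\le b_j$,

$$(\xi+V)_+=\xi_++\int_0^{b_j}I\{\xi>-y\}\,I\{V>y\}\,dy.$$

Take the starred variables independent of the others, and let $u$ be any real number. In $E(T-u)_+$, replace $V_j$ by $V_j^*$ for $j=m,m-1,\dots,1$ in turn.

At step $j$, apply the identity with $\xi=\sum_{i<j}V_i+\sum_{i>j}V_i^*-\sum_iEV_i-u$. Conditionally on $V_i^*$, $i>j$, the expectation changes by the integral over $[0,b_j]$ of the covariance of $I\{\xi>-y\}$ and $I\{V_j>y\}$. This is at most $\alpha b_j$ in modulus. Hence

$$|E(T-u)_+-E(T^*-u)_+|\le\alpha\sum_jb_j.$$

Finally, $(|T|-u)_+=(T-u)_++(T+u)_+-(T+u)$ for $u\ge0$, and $ET=ET^*$. ∎

**Lemma 5.2** *Assume (C1)–(C4). Let $z\ge1$, and let $\mathcal A$ consist of at most $e^z$ sets, each with $\mu(A)\le\delta$. Then*

$$E\max_{A\in\mathcal A}|S(A)|\le c\Big\{\sqrt{Nz\,(\delta+pL+pz)}+z\Big\},\tag{5.3}$$

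$$E\max_{A\in\mathcal A}|S(A)|\le c\Big\{\sqrt{Nz\,(\delta+L\min(\delta,p))}+z(z+L)\Big\}.\tag{5.4}$$

**Proof of Lemma 5.2:** By (C4) there is an integer $1\le\ell\le c(z+L)$ with $ne^z\alpha(\ell)\le1$. Cut $\{1,\dots,n\}$ into consecutive blocks $I_j$ of length $\ell$, the last possibly shorter. For $B\ge1$, put

$$V_j(A)=\min\Big(B,\sum_{t\in I_j}Z_t(A)\Big),\qquad W_j=\sum_{t\in I_j}w_t.$$

Whatever the set $A$, the truncation removes at most $(W_j-B)_+$ from block $j$. If $W_j>B$, then

$$B(W_j-B)\le W_j(W_j-1)\le\sum_{t\ne t'\in I_j}w_tw_{t'}.$$

So (5.1) shows that $\tau=E\sum_j(W_j-B)_+$ satisfies

$$\tau\le cNp\ell/B,\qquad\text{and}\qquad\tau=0\ \text{ if }B\ge\ell.$$

Let $T(A)$ be the sum of $V_j(A)-EV_j(A)$ over odd $j$, and let $T^*(A)$ be its version with independent terms. Truncation is 1-Lipschitz, so it does not increase variances. Thus (5.2) gives $\sum_j\mathrm{Var}\,V_j(A)\le\Sigma:=c(Nv+1)$.

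Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E\exp\{\pm T^*(A)/B\}\le\exp(\Sigma/B^2)$. Take $u=Bz+\Sigma/B$. The inequality $y_+\le Be^{y/B}$ gives $E(|T^*(A)|-u)_+\le2Be^{-z}$. Lemma 5.1, with $\alpha=\alpha(\ell)$ and $b_j=|I_j|$, now yields

$$E\max_A|T(A)|\le u+\sum_AE(|T(A)|-u)_+\le u+2B+2.$$

The even blocks obey the same bound, and undoing the truncation costs at most $2\tau$. Therefore

$$E\max_A|S(A)|\le c\,(Bz+Nv/B+\tau).$$

The choice $B=1+\sqrt{N(v+p\ell)/z}$ gives (5.3), and $B=\ell+\sqrt{Nv/z}$ gives (5.4). ∎

**Proof of Theorem 2.1:** The assumption on $h$ gives $L\le c\log(1/p)$. In particular $pL\to0$.

*Step 1: the denominator and the bias.* A bounded function with bounded second derivatives has bounded first derivatives. So the second derivatives of $F(C|\cdot)f$ are bounded uniformly in $C$. Put $\mathcal Y=\mathbf R^{d'}$ and $\lambda=f(x)/\|K\|_\infty$. Taylor's formula and (C1) give

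$$\mu(C)=\lambda F(C|x)+O(h^2)\quad\text{uniformly in }C\in\mathcal C\cup\{\mathcal Y\}.\tag{5.5}$$

Consequently

$$\nu_n(C|x)=\sqrt N\;\frac{S(C)-F(C|x)S(\mathcal Y)+O(Nh^2)}{\sum_tw_t}.$$

By (5.2), $S(\mathcal Y)=O_P(\sqrt N)$, and so $N^{-1}\sum_tw_t\to\lambda$ in probability. The last two terms of the numerator therefore contribute $O_P(\sigma^2+\sqrt Nh^2)$. This is within the asserted rate, because $\sigma^2\le\psi(\sigma^2)$, and because $\sigma^2\le1\le\sqrt N\varepsilon$ if $\gamma\ge1$. It remains to bound $N^{-1/2}\sup_{\mathcal C_\sigma}|S(C)|$.

*Step 2: the chain.* The definition of $\varepsilon$ gives

$$H(\varepsilon)\le cN\varepsilon\quad(\gamma=0),\qquad H(\varepsilon)^2\le N\varepsilon\quad(\gamma>0).\tag{5.6}$$

Hence $\psi(\varepsilon)\le c\sqrt N\varepsilon$. Enlarging $\sigma$ if necessary, we may therefore assume that $\sigma^2\ge\varepsilon$.

Define $\delta_k$ by $H(\delta_k)=2^kH(\sigma^2)$. Stop at the first index $J$ with $\delta_J\le\varepsilon$, and reset $\delta_J=\varepsilon$. Put $z_k=H(\delta_k)$. Then $z_{k+1}\le2z_k$, and $\sum_kz_k^\theta\le cz_J^\theta$ for $\theta=\frac12,1,2$. Moreover,

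$$\sum_{k=0}^J\psi(\delta_k)\le c\,\psi(\sigma^2)\qquad\text{if }\gamma<1.\tag{5.7}$$

Indeed, $\psi$ is then increasing, which handles $k=J$. For $k<J$, the ratio $\psi(\delta_k)^2/\psi(\sigma^2)^2$ equals $2^{-k(1-\gamma)/\gamma}$ if $\gamma>0$, and is at most $2^ke^{1-2^k}$ if $\gamma=0$.

For each $k$, fix a bracketing family of size $N_I(\delta_k)$. For $C\in\mathcal C_\sigma$, choose from it a bracket $C_k\subset C\subset C_k'$. Since $\delta_k\ge h^2$, (5.5) gives $\mu(C_k'\setminus C_k)\le c\delta_k$ and $\mu(C_0)\le c\delta_0$. We have

$$S(C)=S(C_0)+\sum_{k<J}\{S(C_{k+1}\setminus C_k)-S(C_k\setminus C_{k+1})\}+S(C\setminus C_J).$$

The two sets in the $k$th summand lie in $C_k'\setminus C_k$ and $C_{k+1}'\setminus C_{k+1}$ respectively. Since the weights are nonnegative,

$$|S(C\setminus C_J)|\le|S(C_J'\setminus C_J)|+N\mu(C_J'\setminus C_J).$$

Let $C$ range over $\mathcal C_\sigma$. For $k<J$, let $\mathcal A_k$ collect the sets in the $k$th summand, and let $\mathcal A_J$ collect the sets $C_J'\setminus C_J$. Add the sets $C_0$ to $\mathcal A_0$. Then $\mathcal A_k$ has at most $e^{cz_k}$ members, each with $\mu(A)\le c\delta_k$, and

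$$\sup_{\mathcal C_\sigma}|S(C)|\le cN\varepsilon+3\sum_{k=0}^J\max_{A\in\mathcal A_k}|S(A)|.$$

*Step 3: summation.* Write $E_k=E\max_{\mathcal A_k}|S(A)|$.

If $\gamma=0$, then $z_k\le\log(eN)\le2L$, and (5.3) gives

$$E_k\le c\big\{\sqrt N\psi(\delta_k)+\sqrt{NpLz_k}+z_k\big\}.$$

By (5.6) and (5.7), the sum over $k$ is at most $c\{\sqrt N\psi(\sigma^2)+L\sqrt{Np}+N\varepsilon\}$. This is the required bound, since $L\sqrt p\le c\psi(p)\sqrt L$.

If $\gamma>0$, use (5.4) when $z_k>L$. Otherwise $\delta_k\ge L^{-1/\gamma}\ge p$, and we use (5.3). In both cases

$$E_k\le c\Big\{\sqrt N\psi(\delta_k)+\sqrt{NLz_k\min(\delta_k,p)}+z_k^2\Big\}.$$

By (5.6), the last terms sum to at most $cN\varepsilon$. For the other terms there are two cases.

- Let $\gamma<1$. The first terms are covered by (5.7). The quantity $z_k\min(\delta_k,p)=\min(\delta_k^{1-\gamma},p\delta_k^{-\gamma})$ is at most $\psi(p)^2$, and for $k<J$ it decreases geometrically on both sides of $\delta_k=p$. So the middle terms sum to at most $c\sqrt{NL}\,\psi(p)$.
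- Let $\gamma\ge1$. The first two terms are at most $c\sqrt{Nz_k}$. They sum to at most $c\sqrt{N\varepsilon^{-\gamma}}\le cN\varepsilon$, because $N\varepsilon^{2+\gamma}\ge N\varepsilon^{1+2\gamma}\ge1$.

Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1(i):** By (3.1),

$$Nh^4\le\Lambda^2\le\max\big(h^{-2\gamma},N^{(3\gamma-1)/(3\gamma+1)}\big).$$

So $N$, and hence $n$, is bounded by a power of $1/h$, and Theorem 2.1 applies. Clearly $\psi(\sigma^2)+\sqrt Nh^2\le c\Lambda$.

Let $\gamma=0$. The two remaining terms, $N^{-1/2}\log N$ and $\psi(p)\sqrt L$, are of the order of $\psi(N^{-1}\log N)$ and $\psi(pL)$ respectively. By (E), both are $O(\psi(\sigma^2))$.

Let $\gamma>0$. Then $N^{1/2-1/(1+2\gamma)}\le N^{1/2-1/(1+3\gamma)}\le\Lambda$. It remains to show that $h^{d(1-\gamma)}L=O(\Lambda^2)$ when $\gamma<1$. This is clear for $\gamma\ge1/3$, where $\Lambda\ge1$. For $\gamma<1/3$, multiply the inequalities

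$$\Lambda^{2(1+3\gamma)}\ge N^{3\gamma-1},\qquad\Lambda^{2(1-3\gamma)}\ge(Nh^4)^{1-3\gamma}$$

to obtain $\Lambda^2\ge h^{2-6\gamma}$. Now $d(1-\gamma)>2-6\gamma$ unless $d=1$ and $\gamma\le1/5$. In that case the required bound is (E). ∎

**Proof of Theorem 3.1(ii):** Take $x=0$ and let $K$ be the indicator of $[-\frac12,\frac12]^d$. Let $f$ be a smooth, compactly supported density that equals 1 near 0. In all the examples, $Y_t$ is standard normal and independent of $X_t$, so every smoothness assumption of PY holds. After applying the normal distribution function, we treat $Y_t$ as uniform on $(0,1)$.

Call $t$ a *visit* if $X_t\in Q=[-h/2,h/2]^d$. Step 1 above shows that, under (C3) and (C4), the number $M$ of visits in $[1,n]$ satisfies $M/N\to1$ in probability.

Since (E) fails, one of the following holds along a subsequence:

1. $\gamma=0$ and $N\sigma^2=o(\log N)$;
2. $\gamma=0$, $\sigma^2=o(pL)$ and $N\sigma^2\asymp\log N$;
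3. $\gamma=0$, $\sigma^2=o(pL)$ and $N\sigma^2/\log N\to\infty$;
4. $d=1$, $0<\gamma\le1/5$ and $p^{1-\gamma}L/\Lambda^2\to\infty$.

*Case 1.* Take independent observations, and let $\mathcal C$ be the class of intervals. By (3.1), $\eta=N\sigma^2\to\infty$, so that $\sqrt N\Lambda\sim\sqrt{\eta\log N}$. Fix $\beta>0$ and put $u=\lceil\beta\sqrt{\eta\log N}\rceil$.

Condition on $M\in[N/2,2N]$. A given interval of length $\sigma^2$ contains at least $u$ of the $M$ visiting responses with probability at least

$$\binom Mu\sigma^{2u}(1-\sigma^2)^M\ge\Big(\frac\eta{2u}\Big)^ue^{-4\eta}=N^{-o(1)}.$$

There are $N^{1-o(1)}$ disjoint intervals of this length. The corresponding events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan 1983). By Chebyshev's inequality, one of them occurs with probability tending to 1. Since $\eta=o(u)$, the supremum in (3.2) is then at least $\beta\Lambda/3$. As $\beta$ is arbitrary, (3.2) fails.

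*Parameters for Cases 2–4.* In Cases 2 and 3 we have $\log(1/\sigma^2)\asymp\log N\asymp L$. In Case 4, the inequality $N^{(3\gamma-1)/(3\gamma+1)}\le\Lambda^2\le p^{1-\gamma}L$ shows that $N\ge p^{-1-\gamma-\zeta}$ for some $\zeta>0$. Here we used $(1-\gamma)(1+3\gamma)>(1+\gamma)(1-3\gamma)$.

Pass to a further subsequence $n_j$, and evaluate $p,Q,N,L,\sigma,\Lambda$ at $n_j$. Put $\ell_j=\lceil L\rceil$ and

$$(\pi_j,\kappa_j)=\begin{cases}(j\sigma^2,\ j^3)&\text{in Case 2},\\(\sigma^2,\ j)&\text{in Case 3},\\(p/j^2,\ \ell_j)&\text{in Case 4},\end{cases}\qquad m_j=\lceil H(\pi_j)\rceil.$$

If $n_j$ increases fast enough, then $f=1$ on $Q$, $\kappa_j\le\ell_j$, $p\ell_j\le\frac12$, $\pi_1\le\frac14$, $\pi_{j+1}\le\pi_j/2$, and

$$\ell_j\le c\log\frac1{\pi_j},\qquad\sum_j\frac{\pi_j\kappa_j}{p\ell_j}<\infty,\qquad\frac{N\pi_j}{\kappa_j}\to\infty.\tag{5.8}$$

In Cases 3 and 4 we can also arrange that

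$$\pi_j\le\sigma^2,\qquad\frac{N\pi_j}{\kappa_jm_j}\to\infty,\qquad\frac{\kappa_j\pi_jm_j}{\Lambda^2}\to\infty.\tag{5.9}$$

*The process.* Partition $(0,1)$ into intervals $D_j$, $j\ge0$, of lengths $\pi_j$, where $\pi_0=1-\sum_{j\ge1}\pi_j$. Put $\ell_0=1$. We concatenate independent *runs* and take the stationary version of the resulting process.

A run has type $j$ with probability proportional to $\pi_j/\ell_j$, and then has length $\ell_j$. Throughout the run, $Y_t$ keeps one value, which is uniform on $D_j$. Given the type, the covariates are generated independently of this value, as follows.

- In a run of type 0, $X_t$ has density $f$.
- A run of type $j\ge1$ is *hot* with probability $p\ell_j/\kappa_j$. In a hot run, $\kappa_j$ positions are marked uniformly at random. Other runs have no marks. The $X_t$ are then drawn independently from $f$, conditioned on $Q$ at marked positions and on $Q^c$ elsewhere.

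A given time lies in a run of type $j$ with probability $\pi_j$, and is then marked with probability $p$. So $Y_t$ is uniform, and $X_t$ has density $f$ and is independent of $Y_t$.

Given the types and positions of the runs, covariates in different runs are independent. Two covariates in one run of type $j$ have a joint density bounded by $c\{1+\kappa_j/(p\ell_j)\}$. Hence (5.8) implies (C3).

For (C4) we use a standard fact. A stationary aperiodic Harris chain with an atom whose return time has an exponential moment is geometrically ergodic, and hence exponentially strong mixing (Meyn and Tweedie 1993, Chapter 15; Bradley 2005, §3). Take as the state the current run together with the position in it. The final positions form an atom, and its return time is the run length. This equals 1 with positive probability, and it has an exponential moment by (5.8).

*The class.* Cut each $D_j$, $j\ge1$, into $2m_j$ equal cells. Let $\mathcal C$ consist of all unions of cells from a single $D_j$, including $\emptyset$, and of the tails $\bigcup_{i\ge j}D_i$.

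Given $\epsilon$, let $j_0\ge1$ be the first index with $\pi_{j_0}<\epsilon/2$. One bracket, formed by $\emptyset$ and the $j_0$th tail, covers all subsets of that tail. There are at most $\sum_{j<j_0}(4^{m_j}+1)\le e^{cH(\epsilon)}$ other sets, and each brackets itself. Thus $(R_\gamma)$ holds.

*The lower bounds.* Let $n=n_j$ and drop the index $j$. With probability at least $1-2\pi$, neither time 1 nor time $n$ lies in a run of type $j$. We work on this event.

Let $r$ be the number of hot runs of type $j$ in $[1,n]$. The law of large numbers for the number of runs, and Chebyshev's inequality for binomial variables, give $r\sim N\pi/\kappa$ in probability. For $C\subset D$,

$$\widehat F_n(C|x)=\frac\kappa M\,\#\{\text{hot runs in }[1,n]\text{ with value in }C\}.$$

Given the types, positions and covariates of all runs, these $r$ values are independent and uniform on $D$.

In Case 2, let $C$ be the union of the cells that contain one of these values. Since $m\asymp L\asymp N\sigma^2$, we have $F(C|x)\le r\pi/(2m)=O_P(\sigma^2/j)$. So $C\in\mathcal C_\sigma$ with probability tending to 1. On the other hand, $\widehat F_n(C|x)\sim j\sigma^2$. Hence $\nu_n(C|x)\sim j\sqrt N\sigma^2\asymp j\Lambda$ in probability, and (3.2) fails.

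In Cases 3 and 4, (5.9) gives $r\ge m$ with probability tending to 1. Group the cells into $m$ pairs, and let $\Delta_i$ be the difference between the two counts in pair $i$. Conditionally,

$$E\Delta_i^2=r/m,\qquad E\Delta_i^4\le4(r/m)^2,$$

so Hölder's inequality gives $E|\Delta_i|\ge\frac12\sqrt{r/m}$. Thus $\Delta=\sum_i|\Delta_i|$ has mean at least $\frac12\sqrt{rm}$ and second moment at most $rm$. By the Paley–Zygmund inequality, $\Delta\ge\frac14\sqrt{rm}$ with conditional probability at least $1/16$.

Let $C$ be the union of the fuller cell of each pair, and let $C'=D\setminus C$. Both sets have probability $\pi/2$ and so belong to $\mathcal C_\sigma$. With probability bounded away from zero,

$$\nu_n(C|x)-\nu_n(C'|x)=\sqrt N\,\kappa\Delta/M\ge c\sqrt{\kappa\pi m}.$$

By (5.9), this contradicts (3.2). ∎
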